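\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand*{\trans}{^{\top}}
\newcommand*{\itrans}{^{-\top}}
\newcommand*{\me}{\mathrm e}
\newcommand*{\fro}{\mathsf F}
\newcommand*{\tol}{\mathtt{tol}}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The number of working precision products\\ in a mixed precision eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed precision PINVIT and LOBPCG factorize a positive definite matrix $A$ in
lower precision, but keep multiplying by $A$ in working precision. We ask how
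many of these products are necessary. Working precision is treated as exact,
and the real symmetric $n\times n$ matrix $A$ is only known to lie within
$\delta$ of a lower precision copy $B$. Let $g_j$ be the distance from the
smallest to the $j$th eigenvalue of $B$. If $g_2\ge5\delta$, then the shortest
enclosure of the smallest eigenvalue of $A$ that a deterministic algorithm can
guarantee with $N<n$ products has length
$\delta\prod_{j=2}^{N+1}(c\delta/g_j)^2$, up to a factor $7(N+1)$, where $c$
lies between $1/2-O(\delta/g_2)$ and $1+O(\delta/g_2)$. We also give an
enclosure algorithm that needs no gap assumption, lower bounds for clustered
eigenvalues, and a slightly weaker lower bound for randomized algorithms.
Finally, for small $\delta$ and a good starting vector, a variant of PINVIT that
stores its working precision products converges linearly and obeys a product
bound of the same form, using one unshifted lower precision Cholesky
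factorization.
\end{abstract}

\noindent\textbf{Keywords:} Symmetric eigenvalue problem, mixed precision
algorithm, preconditioned inverse iteration, matrix--vector complexity

\noindent\textbf{MSC Classification:} 65F15, 65Y20

\section{Introduction}
\label{sec:introduction}

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with eigenvalues
$\lambda_1\le\dots\le\lambda_n$, and suppose that the smallest one, or the $k$
smallest ones, are wanted to high accuracy. A Cholesky factorization in lower
precision yields a matrix $B=LL\trans$ with
\begin{equation}
\label{eq:class}
\norm{A-B}\le\delta,
\end{equation}
where $\norm{\cdot}$ is the $2$-norm and $\delta$ is proportional to the lower
unit roundoff. This determines the eigenvalues up to $\delta$. Any further
digits have to come from $A$ itself.

Kressner, Ma, and Shao~\cite{KMS} use this factorization as the preconditioner
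$T$ of the preconditioned inverse iteration (PINVIT)
\[
x_{i+1}=x_i-T\bigl(Ax_i-\rho(x_i)x_i\bigr),
\qquad \rho(x)=\frac{x\trans Ax}{x\trans x},
\]
and of the LOBPCG method~\cite{K2001}. They show that the errors in $T$ usually
affect convergence very little. After a warm start, they form every product with
$A$ in working precision, because lower precision products could limit the
attainable accuracy. The number of such products is then governed by the
convergence rate of the iteration, and for PINVIT this rate tends to
$\lambda_1/\lambda_2$, not to zero, as $\delta\to0$. It is natural to ask how many
working precision products are really needed once $B$ has been paid for.

Subsequent work has relaxed the condition on the starting vector~\cite{AKSV},
moved Chebyshev filters to lower precision~\cite{KRM}, and stored the LOBPCG
iterates in lower precision~\cite{FP}. Three older lines of work are closer to
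our question. Newton-type refinement of an isolated eigenpair with a fixed
approximate Jacobian~\cite{DMW} converges linearly, with one accurate residual per
step. For distributed principal component analysis, Garber, Shamir, and
Srebro~\cite{GSS} precondition a shift-and-invert method with a nearby matrix and
bound the number of exact products, up to logarithmic factors, in terms of the
first spectral gap. The subspace projected approximate matrix (SPAM) method of
Shepard et al.~\cite{SWTM} reuses all exact products computed so far. Brandts and
Reis da Silva~\cite{BR} relate it to the Lanczos and Jacobi--Davidson methods, but
we know of no convergence rate for SPAM with a general $B$. Lower bounds on the
number of products are known for eigenvalue problems~\cite{BHSW,SER} and linear
systems~\cite{DEM}. They concern specially constructed hard families and do not
tell what is possible for a prescribed $B$.

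In this work, we show that the answer is a product over the spectrum of $B$. Let
$\mu_1\le\dots\le\mu_n$ be the eigenvalues of $B$, and put $g_j=\mu_j-\mu_1$. Let
$w_N$ be the shortest length of an enclosure of $\lambda_1$ that a deterministic
algorithm can guarantee from~\eqref{eq:class} and $N$ exact products. For
$g_2\ge5\delta$ and $1\le N<n$, we prove
\begin{equation}
\label{eq:main}
\Bigl(1-\frac{3\delta}{g_2}\Bigr)^{N}\delta
\prod_{j=2}^{N+1}\Bigl(\frac{\delta}{2g_j}\Bigr)^2
\le w_N\le
7(N+1)\,\delta\prod_{j=2}^{N+1}\Bigl(\frac{\delta}{g_j-2\delta}\Bigr)^2 .
\end{equation}
Thus the gain from the $N$th product is set by $g_{N+1}$, not by the first gap,
and neither $n$ nor the rest of the spectrum enters. For small $\delta/g_2$,
corresponding factors on the two sides differ by about one bit of the lower
precision. The upper bound is achieved by SPAM, and the constant $2$ in the lower
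bound cannot be decreased.

Without a gap assumption, we show that a shifted form of SPAM, given six more
bits of lower precision, needs fewer than twice as many products as any
deterministic algorithm to enclose $\lambda_1$ within a tolerance below
$\delta/4$. For randomized algorithms we prove a lower bound of product form with
$\delta$ replaced by a multiple of $\delta/\sqrt{N+1}$. SPAM solves eigenvalue
problems involving $B$ exactly, which lower precision arithmetic cannot do. We
therefore also give a variant of PINVIT that uses the lower precision operations
of~\cite{KMS}, tolerates errors that change from call to call, and still
satisfies a product bound.

Section~\ref{sec:preliminary} fixes the model and recalls SPAM.
Section~\ref{sec:algorithm} presents the two algorithms, and
Section~\ref{sec:convergence} analyzes them. Section~\ref{sec:lower} contains the
lower bounds and the proof of~\eqref{eq:main}.

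\section{Two-precision model and SPAM algorithm}
\label{sec:preliminary}

All matrices are real, and rounding errors in working precision are neglected.
From now on, a \emph{product} is an exact evaluation of $v\mapsto Av$, unless it
is explicitly said to be in lower precision.

For symmetric $B$ and $\delta>0$, let $\cA(B,\delta)$ be the set of symmetric
matrices satisfying~\eqref{eq:class}. They are all positive definite if
$\mu_1>\delta$, but only PINVIT will need definiteness. An algorithm knows $B$ and
$\delta$ and learns about $A$ through adaptively chosen products. Its other
operations are not counted. We write $w_N(B,\delta)$ for the infimum of all
$\varepsilon$ such that some deterministic algorithm with at most $N$ products
returns, for every $A\in\cA(B,\delta)$, an interval of length at most
$\varepsilon$ containing $\lambda_1$.

In practice one has less than exact access to $B$, namely a lower precision
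product $f_A$ and a lower precision Cholesky solver $f_T$ with
\begin{equation}
\label{eq:oracles}
\norm{f_A(x)-Ax}\le\delta\norm{x},\qquad
\norm{Af_T(r)-r}\le\delta\norm{f_T(r)}.
\end{equation}
Barring breakdown, underflow, and overflow, \eqref{eq:class}
and~\eqref{eq:oracles} hold with $\delta=O(n^2u_l\norm A)$, where $u_l$ is the
lower unit roundoff~\cite[Chapters~3 and~10]{H2002}. The maps $f_A(x)=Bx$ and
$f_T(r)=B^{-1}r$ satisfy~\eqref{eq:oracles}, so our lower bounds also cover every
method that relies on~\eqref{eq:oracles} alone. They do not cover methods that
read the entries of $A$ or exploit structure in $A-B$, such as sparsity.

Suppose that $Y=AV$ has been computed for a matrix $V$ with orthonormal columns,
and let $Q=I-VV\trans$. The subspace projected approximate matrix~\cite{SWTM} is
\begin{equation}
\label{eq:spam}
A_V=YV\trans+VY\trans Q+QBQ=A-Q(A-B)Q.
\end{equation}
SPAM starts with an empty $V$. In each step it computes a unit eigenvector $x$ for
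the smallest eigenvalue $\theta$ of $A_V$ and appends $Qx/\norm{Qx}$ to $V$, at
the cost of one product. By~\eqref{eq:spam},
\begin{equation}
\label{eq:spamres}
\norm{Ax-\theta x}\le\delta\norm{Qx},\qquad
\lvert\rho(x)-\theta\rvert\le\delta\norm{Qx}^2 .
\end{equation}

We will use that $\norm{Ax-\theta x}$ is minimal for $\theta=\rho(x)$, and
Temple's inequality~\cite{P1998}: if $\norm x=1$ and $\rho(x)<\lambda_2$, then
\begin{equation}
\label{eq:temple}
0\le\rho(x)-\lambda_1\le\frac{\norm{Ax-\rho(x)x}^2}{\lambda_2-\rho(x)}.
\end{equation}

\section{Mixed precision algorithms}
\label{sec:algorithm}

\subsection{An enclosure algorithm}

If the lower precision does not separate the eigenvalues, SPAM can stop at the
wrong one. This happens, for instance, when $A$ and $B$ are diagonal and their
smallest entries are in different positions. A remedy is to approximate $A$ from
one side, as recommended in~\cite{BR}. In the Loewner order,
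\begin{equation}
\label{eq:sandwich}
0\preceq A-(A_V-\delta Q)=Q(A-B+\delta I)Q\preceq2\delta Q.
\end{equation}
Algorithm~\ref{alg:enclosure} works with $A_V-\delta Q$ and spends each product on
the wanted eigenvector that is farthest from the range of $V$.

\begin{algorithm}[!ht]
\caption{Shifted SPAM with enclosures}
\label{alg:enclosure}
\begin{algorithmic}[1]
\Require $B$, $\delta$, and products with $A\in\cA(B,\delta)$; a number $k\le n$;
a tolerance $\varepsilon>0$.
\Ensure $\Theta=\diag(\theta_1,\dots,\theta_k)$ and $X\in\mathbb R^{n\times k}$
approximating the $k$ smallest eigenpairs.
\State $V\gets[\,]$, $Y\gets[\,]$.
\Loop
  \State Compute the $k$ smallest eigenvalues $\Theta$ of $A_V-\delta Q$ and
  orthonormal eigenvectors $X$.
  \State \textbf{if} $2\delta\norm{QX}_\fro^2\le\varepsilon$ \textbf{then} return
  $\Theta$ and $X$.
  \State Let $x$ be a column of $X$ that maximizes $\norm{Qx}$.
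  \State Append $v=Qx/\norm{Qx}$ to $V$ and $Av$ to $Y$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{PINVIT with stored products}

Formula~\eqref{eq:spam} remains useful when $B$ is replaced by $f_A$. The vector
\begin{equation}
\label{eq:split}
\hat y=YV\trans x+VY\trans Qx+Qf_A(Qx)
\end{equation}
differs from $Ax$ by a vector in the range of $Q$ of norm at most
$\delta\norm{Qx}$. Algorithm~\ref{alg:pinvit} runs PINVIT with $\hat y$ in place
of $Ax$. It requests a product only when this error bound exceeds a fraction
$\gamma$ of the residual. The rule resembles the reliable updates of mixed
precision linear solvers~\cite{CBBBR}, except that all earlier products are kept.
The update uses an approximation of the harmonic Rayleigh quotient
\[
\xi(x)=\frac{x\trans A^2x}{x\trans Ax}\ge\rho(x),
\]
which suits errors measured in the $2$-norm. With $N$ stored vectors, a step
costs one call of $f_A$, one call of $f_T$, and $O(n(N+1))$ operations in working
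precision.

\begin{algorithm}[!ht]
\caption{Mixed precision PINVIT with stored products}
\label{alg:pinvit}
\begin{algorithmic}[1]
\Require $f_A$, $f_T$, and $\delta$ as in~\eqref{eq:oracles}; products with $A$;
a unit vector $x_0$; $0<\gamma<1$; $\tol>0$.
\Ensure An approximate eigenpair $(\hat\rho,x)$.
\State $V\gets[\,]$, $Y\gets[\,]$, $x\gets x_0$.
\Loop
  \State Compute $\hat y$ by~\eqref{eq:split}, $s\gets\norm{Qx}$,
  $\hat\rho\gets x\trans\hat y$, and $\nu\gets\norm{\hat y-\hat\rho x}$.
  \If{$\nu+\delta s\le\tol$}
    \State Return $\hat\rho$ and $x$.
  \ElsIf{$\delta s>\gamma\nu$}
    \State Append $v=Qx/s$ to $V$ and $Av$ to $Y$.
  \Else
    \State $\theta\gets\hat y\trans\hat y/\hat\rho$,\quad
    $x_+\gets x-f_T(\hat y-\theta x)$,\quad $x\gets x_+/\norm{x_+}$.
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence and number of products}
\label{sec:convergence}

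In both algorithms, a product is spent only on a vector whose residual is small
compared with its distance from the earlier ones. The next lemma shows that
such a sequence cannot be long. Its proof is a volume comparison of the kind used
for GMRES~\cite{M1997} and for greedy reduced bases~\cite{DPW}.

\begin{lemma}
\label{lem:volume}
Let $1\le p\le N\le n$ and $\tau>0$, and let $\bar\theta<\lambda_j$ for
$p<j\le N$. Let $x_1,\dots,x_N$ be unit vectors, and let $s_i$ be the distance
from $x_i$ to the span of $x_1,\dots,x_{i-1}$. If
$\norm{Ax_i-\theta_ix_i}\le\tau s_i$ with $\theta_i\le\bar\theta$ for all $i$, then
\[
\min_i s_i^2\le\frac{\me N}{p}
\prod_{j=p+1}^{N}\Bigl(\frac{\tau}{\lambda_j-\bar\theta}\Bigr)^{2/p}.
\]
\end{lemma}

\begin{proof}
We may assume that $s=\min_is_i>0$. Let $H=h(A)$, where
\[
h(t)=\frac{\max\{t-\bar\theta,0\}^2}{\tau^2}+\frac{ps^2}{N}.
\]
Since $\max\{t-\bar\theta,0\}\le\lvert t-\theta_i\rvert$, we have
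$x_i\trans Hx_i\le(1+p/N)s_i^2$. Let $X=[x_1,\dots,x_N]=UR$ be a thin QR
factorization, so that $\det(R)^2=\prod_is_i^2$. Hadamard's inequality gives
\[
\det(U\trans HU)=\frac{\det(X\trans HX)}{\prod_is_i^2}\le(1+p/N)^N\le\me^p.
\]
As $h$ is nondecreasing, Cauchy's interlacing theorem gives
\[
\det(U\trans HU)\ge\prod_{j=1}^Nh(\lambda_j)\ge
\Bigl(\frac{ps^2}{N}\Bigr)^p
\prod_{j=p+1}^N\Bigl(\frac{\lambda_j-\bar\theta}{\tau}\Bigr)^2 .
\]
The two bounds together prove the claim.
\end{proof}

\begin{theorem}
\label{thm:enclosure}
For every $A\in\cA(B,\delta)$, Algorithm~\ref{alg:enclosure} terminates with
$\theta_l\le\lambda_l\le\theta_l+\varepsilon$ for $l=1,\dots,k$ and
$\norm{AX-X\Theta}_\fro^2\le2\delta\varepsilon$. If it uses at least $N$ products,
then $N\le n$ and
\[
\varepsilon<\frac{2\me kN}{p}\,\delta
\prod_{j=p+1}^N\Bigl(\frac{2\delta}{\lambda_j-\lambda_k}\Bigr)^{2/p}
\]
for every $1\le p\le N$ such that $\lambda_j>\lambda_k$ for $p<j\le N$.
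\end{theorem}

\begin{proof}
After $n$ products we have $Q=0$, and the algorithm stops.
By~\eqref{eq:sandwich} and the trace minimization principle, every iteration
satisfies $\theta_l\le\lambda_l$ and
\[
\sum_{l=1}^k\lambda_l\le\trace(X\trans AX)
\le\sum_{l=1}^k\theta_l+2\delta\norm{QX}_\fro^2 .
\]
Moreover, each column $x$ of $X$ and its eigenvalue $\theta$ satisfy
$\norm{Ax-\theta x}\le2\delta\norm{Qx}$. This proves the statements on the output.
The range of $V$ is spanned by the previously selected columns, and each selected
column has $\norm{Qx}^2>\varepsilon/(2k\delta)$. It remains to apply
Lemma~\ref{lem:volume} with $\tau=2\delta$ and $\bar\theta=\lambda_k$.
\end{proof}

For Algorithm~\ref{alg:pinvit} we use the estimate of Knyazev and
Neymeyr~\cite{KN2003}. Let $A$ and $T$ be symmetric positive definite with
$\norm{I-A^{1/2}TA^{1/2}}\le\tilde\gamma<1$, and let $\rho(z)<\lambda_2$. Then
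$z'=z-T(Az-\rho(z)z)$ satisfies $\rho(z')\le\rho(z)$ and
\begin{equation}
\label{eq:KN}
\frac{\rho(z')-\lambda_1}{\lambda_2-\rho(z')}\le
\Bigl(\tilde\gamma+(1-\tilde\gamma)\frac{\lambda_1}{\lambda_2}\Bigr)^2
\frac{\rho(z)-\lambda_1}{\lambda_2-\rho(z)} .
\end{equation}

\begin{theorem}
\label{thm:pinvit}
Let $f_A$ and $f_T$ satisfy~\eqref{eq:oracles}. Assume that $\delta<\lambda_1$,
$\xi_0:=\xi(x_0)<\lambda_2$, and
\[
\tilde\gamma:=\frac{\gamma+\delta/(\lambda_1-\delta)}{1-\gamma}<1 .
\]
Then every update in Algorithm~\ref{alg:pinvit} satisfies $\xi(x_+)\le\xi(x)$ and
\[
\frac{\xi(x_+)-\lambda_1}{\lambda_2-\xi(x_+)}\le
\Bigl(\tilde\gamma+(1-\tilde\gamma)\frac{\lambda_1}{\lambda_2}\Bigr)^2
\frac{\xi(x)-\lambda_1}{\lambda_2-\xi(x)} .
\]
The algorithm terminates with
\[
\norm{Ax-\hat\rho x}\le\tol,\qquad
\lvert\hat\rho-\lambda_1\rvert\le
\Bigl(\frac1\delta+\frac1{\lambda_2-\xi_0}\Bigr)\tol^2 .
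\]
If it uses at least $N\ge1$ products, then, with $\tau=(1+1/\gamma)\delta$,
\[
\tol^2<\me N\tau^2\prod_{j=2}^N\Bigl(\frac{\tau}{\lambda_j-\xi_0}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Consider an update, and let $f=\hat y-Ax$, so that
$\norm f\le\delta s\le\gamma\nu$. Since $\hat\rho\ge\lambda_1-\delta>0$, the angle
$\varphi$ between $\hat y$ and $x$ is acute. With $r=\hat y-\theta x$, we have
\[
\nu=\norm{\hat y}\sin\varphi,\qquad
\theta=\norm{\hat y}/\cos\varphi,\qquad
\norm r=\theta\sin\varphi\ge\nu .
\]
Let $f'=Af_T(r)-r$. By~\eqref{eq:oracles},
$(\lambda_1-\delta)\norm{f_T(r)}\le\norm r$, and hence
$\norm{f'}\le\delta\norm r/(\lambda_1-\delta)$. The identity
$Ax_+=\theta x-f-f'$ now shows that $x_+\ne0$ and
\[
\sin\angle(Ax_+,x)\le\frac{\norm f+\norm{f'}}{\theta}
\le(1-\gamma)\tilde\gamma\sin\varphi .
\]
Also, $\sin\angle(\hat y,Ax)\le\norm f/\norm{\hat y}\le\gamma\sin\varphi$. The sine
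of the angle between two lines is a metric, so
$\sin\angle(Ax,x)\ge(1-\gamma)\sin\varphi$. Therefore
\begin{equation}
\label{eq:cone}
\sin\angle(Ax_+,x)\le\tilde\gamma\sin\angle(Ax,x).
\end{equation}

Write $\xi=\xi(x)$. The orthogonal projection of $\xi x$ onto the line spanned by
$Ax$ is $Ax$. Its projection onto the line spanned by $Ax_+$ is $Ax'$ for a
nonzero multiple $x'$ of $x_+$. Thus~\eqref{eq:cone} says that
$\norm{Ax'-\xi x}\le\tilde\gamma\norm{Ax-\xi x}$. A suitable multiple $K$ of a
Householder reflector then satisfies $\norm K\le\tilde\gamma$ and
$Ax'-\xi x=K(Ax-\xi x)$. For $z=A^{1/2}x$ and $z'=A^{1/2}x'$, this becomes
\[
z'=z-A^{-1/2}(I-K)A^{-1/2}(Az-\xi z).
\]
Since $\rho(z)=\xi(x)$ and $\rho(z')=\xi(x_+)$, the first assertion follows
from~\eqref{eq:KN}.

At most $n$ products can occur. If there were infinitely many updates, then
$\rho(x)\to\lambda_1$ and $Ax-\rho(x)x\to0$. At an update we have
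$\delta s\le\gamma\nu$ and $(1-\gamma)\nu\le\norm{Ax-\rho(x)x}$, so
$\nu+\delta s\to0$, contradicting $\nu+\delta s>\tol$. At termination,
$\norm{Ax-\hat\rho x}\le\nu+\delta s\le\tol$. As $f$ lies in the range of $Q$,
\[
\lvert\hat\rho-\rho(x)\rvert=\lvert(Qx)\trans f\rvert\le\delta s^2\le\tol^2/\delta,
\]
and~\eqref{eq:temple} gives the bound on $\lvert\hat\rho-\lambda_1\rvert$.

Whenever a product is requested, $\tol<\nu+\delta s<\tau s$. At that moment
$\norm{Ax-\rho(x)x}\le\nu+\delta s<\tau s$ and $\rho(x)\le\xi_0$.
Lemma~\ref{lem:volume} with $p=1$ and $\bar\theta=\xi_0$ completes the proof.
\end{proof}

\begin{remark}
For $\gamma=1/8$ and $\delta\le\lambda_1/9$, we have $\tilde\gamma\le2/7$ and
$\tau=9\delta$. If also $\xi_0\le(\lambda_1+\lambda_2)/2$, then each factor in the
product is at most $\bigl(18\delta/(\lambda_j-\lambda_1)\bigr)^2$. The iteration
count is still governed by $\lambda_1/\lambda_2$, but the number of products is
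governed by the ratios $\delta/(\lambda_j-\lambda_1)$. The last paragraph of the
proof applies to any update, including that of LOBPCG, as long as
$\rho(x)\le\xi_0$. We do not analyze the convergence of such variants.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

For a positive semidefinite matrix $M$, let $\pdet M$ be the product of its
nonzero eigenvalues, with $\pdet0=1$. If the kernel of $M$ is spanned by a unit
vector $z$, then
\begin{equation}
\label{eq:adj}
\adj M=(\pdet M)\,zz\trans .
\end{equation}
Suppose also that $a=M_{11}>0$, and let $M'$ be the Schur complement of this
entry. Summing the diagonal entries of~\eqref{eq:adj} other than the first yields
\begin{equation}
\label{eq:pdet}
a\pdet M'=\sin^2\angle(e_1,z)\,\pdet M .
\end{equation}

\subsection{Deterministic algorithms}

We construct a resisting oracle in the sense of~\cite{NY1983}. It maintains an
interval of matrices that are consistent with all answers so far, as suggested by
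Krein's description of self-adjoint contractive extensions~\cite{K1947}. The
smallest eigenvalue of the midpoint never changes, but its eigenvector is moved
away from each query. The next lemma describes one move, in coordinates in which
the interval is $[M-I,M+I]$ and the query is $e_1$.

\begin{lemma}
\label{lem:step}
Let $M\ne0$ be positive semidefinite with nullity $p\ge1$ and with all nonzero
eigenvalues at least $\omega\ge4$. Let $\eta=\sqrt{(1-2/\omega)/2}$. Then there are
a symmetric $\tilde M$ and a nonsingular $R$ with $Re_1=e_1$ and $\det(R)^2\le2$
such that
\begin{enumerate}
\item[(i)] $R\trans\tilde MR=a\oplus M'$, where $a>0$ and $M'$ is positive
semidefinite with nullity $p$;
\item[(ii)] $\tilde D=R\itrans(0\oplus I)R^{-1}$ satisfies
$M-I\preceq\tilde M-\tilde D$ and $\tilde M+\tilde D\preceq M+I$;
\item[(iii)] $a\pdet M\ge\eta^2\pdet M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
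The kernel of $M$ contains a subspace of dimension $p-1$ orthogonal to $e_1$. We
split it off, taking $\tilde M=0$ and $R=I$ on it, and may thus assume that $p=1$.
Let $z$ be a unit null vector and $s=\sin\angle(e_1,z)$.

If $s\ge1/\omega$, take $\tilde M=M$. Then $a=M_{11}\ge\omega s^2\ge s$. Let $R$ be
the unit upper triangular matrix that eliminates the first row and column. Then
$\tilde D=0\oplus I$, so (i) and (ii) hold. By~\eqref{eq:pdet},
$a\pdet M/\pdet M'=a^2/s^2\ge1$, which gives (iii).

If $s<1/\omega$, the trailing block $C$ of $M$ satisfies
$C\succeq\omega(1-s^2)I\succeq(\omega-1/\omega)I$, and
\[
M=\begin{bmatrix}y\trans Cy&y\trans C\\ Cy&C\end{bmatrix}
\qquad\text{with}\qquad
\norm y=\frac{s}{\sqrt{1-s^2}}<\frac1{\sqrt{\omega^2-1}} .
\]
Let $\tilde y$ minimize the coercive function
$t\mapsto\frac12(t-y)\trans C(t-y)-\eta\norm t$. At $t=0$ this function decreases
in one of any two opposite directions, so $\tilde y\neq0$. With
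$u=\tilde y/\norm{\tilde y}$, stationarity gives $C(\tilde y-y)=\eta u$. Comparing
the values at $\tilde y$ and $-\tilde y$ gives $\tilde y\trans Cy\ge0$. Hence
\begin{equation}
\label{eq:pivot}
a:=\tilde y\trans C\tilde y\ge\eta\norm{\tilde y}.
\end{equation}
Define $\tilde M$ by replacing $y$ with $\tilde y$ in $M$. Then
\[
\tilde M-M=\begin{bmatrix}\alpha&\eta u\trans\\ \eta u&0\end{bmatrix},
\qquad \alpha=2\eta u\trans y+\eta^2u\trans C^{-1}u ,
\]
and $\eta^2\le1/2$ and $\omega\ge4$ imply
\[
\lvert\alpha\rvert\le\frac{\sqrt2}{\sqrt{\omega^2-1}}
+\frac{\omega}{2(\omega^2-1)}\le\frac2\omega .
\]
The Schur complement $M'=C-C\tilde y\tilde y\trans C/a$ is positive semidefinite,
and its kernel is spanned by $u$. Let $R_0$ be the elimination matrix for
$\tilde M$, and put
\[
R=R_0\bigl(1\oplus(I-uu\trans/2)^{-1/2}\bigr).
\]
Then $\det(R)^2=2$, and (i) holds because $M'u=0$. We have
$\tilde D=0\oplus(I-uu\trans/2)$ and
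\[
I-\tilde D\pm(\tilde M-M)=
\begin{bmatrix}1\pm\alpha&\pm\eta u\trans\\ \pm\eta u&uu\trans/2\end{bmatrix}
\succeq0,
\]
since $(1-\lvert\alpha\rvert)/2\ge\eta^2$. This is (ii). Finally,
\eqref{eq:adj} gives $\pdet M\ge\det C$ and
$\pdet\tilde M=(1+\norm{\tilde y}^2)\det C$. Applying~\eqref{eq:pdet} to $\tilde M$,
we obtain $a\pdet M'=\norm{\tilde y}^2\det C$. Thus
$a\pdet M/\pdet M'\ge a^2/\norm{\tilde y}^2$, and (iii) follows
from~\eqref{eq:pivot}.
\end{proof}

\begin{theorem}
\label{thm:adversary}
Suppose that $\mu_1=\dots=\mu_p$ and $g:=g_{p+1}\ge5\delta$. For $1\le N\le n-p$,
\[
w_N(B,\delta)\ge\delta\prod_{j=p+1}^{p+N}
\biggl(\Bigl(1-\frac{3\delta}{g}\Bigr)\frac{\delta^2}{4g_j^2}\biggr)^{1/p}.
\]
\end{theorem}

\begin{proof}
After shifting and scaling, $\mu_1=0$ and $\delta=1$. We will change $B$ only on
the span of its first $N+p$ eigenvectors, so we may assume that $n=N+p$. Fix an
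algorithm, padded with zero queries so that it makes exactly $N$.

After $i$ queries, the oracle holds a symmetric matrix $G_i$ and a nonsingular
matrix $S_i=[U_i,W_i]$, where $U_i$ has $i$ columns. With
$D_i=S_i\itrans(0_i\oplus I)S_i^{-1}$, these satisfy the following conditions.
\begin{enumerate}
\item[(a)] Each query $q$ so far lies in the range of $U_i$, and its answer equals
$G_iq$.
\item[(b)] $S_i\trans G_iS_i=\diag(a_1,\dots,a_i)\oplus M_i$, where all $a_l>0$ and
$M_i$ is positive semidefinite with nullity $p$.
\item[(c)] $B-I\preceq G_i-D_i$ and $G_i+D_i\preceq B+I$.
\end{enumerate}
We start with $G_0=B$ and $S_0=I$.

Let $i<N$. By (c), $D_i\preceq I$ and $\norm{G_i-B}\le1$. By (b), $G_i$ is positive
semidefinite with the $p$-dimensional kernel $W_i\ker M_i$. Its nonzero eigenvalues
are therefore at least $\omega:=g-1\ge4$. Since
$W_i\trans W_i\succeq W_i\trans D_iW_i=I$, every vector $t$ satisfies
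\[
t\trans M_it\ge\omega\dist(W_it,W_i\ker M_i)^2\ge\omega\dist(t,\ker M_i)^2 .
\]
Thus the nonzero eigenvalues of $M_i$ are at least $\omega$.

Write the next query as $U_ic+W_iv$. Multiplying $W_i$ on the right by an
orthogonal matrix, which changes neither $D_i$ nor the spectrum of $M_i$, we make
$v$ a multiple of $e_1$. Apply Lemma~\ref{lem:step} to $M_i$, set
\[
G_{i+1}=G_i+S_i\itrans\bigl(0_i\oplus(\tilde M-M_i)\bigr)S_i^{-1},
\qquad S_{i+1}=S_i(I_i\oplus R),
\]
and answer according to $G_{i+1}$. Then $G_{i+1}U_i=G_iU_i$ and
$U_{i+1}=[U_i,W_ie_1]$, so (a) is preserved. Conditions (b) and (c) follow from
(i) and (ii), with $a_{i+1}=a$ and $M_{i+1}=M'$.

At the end $M_N=0$, so the $p$ columns of $W=W_N$ span the kernel of $G_N$. The
inequalities (iii) telescope to $\prod_ia_i\ge\eta^{2N}/\pdet B$. On the other
hand, let $Z$ be an orthonormal basis of the range of $G_N$. Then
$\det(S_N)^2=\det(Z\trans U_N)^2\det(W\trans W)$, and hence
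\[
\prod_{i=1}^Na_i=\det(U_N\trans G_NU_N)
=\frac{\det(S_N)^2\pdet G_N}{\det(W\trans W)}
\le\frac{2^N\prod_{j=p+1}^{p+N}(g_j+1)}{\det(W\trans W)} .
\]
Using $\eta^2/2=(g-3)/(4(g-1))$ and $g_j+1\le g_j(g+1)/g$, we conclude that
\begin{equation}
\label{eq:detW}
\frac1{\det(W\trans W)}\ge\prod_{j=p+1}^{p+N}\frac{\eta^2}{2g_j(g_j+1)}
\ge\prod_{j=p+1}^{p+N}\frac{1-3/g}{4g_j^2}.
\end{equation}

Both $G_N$ and $G_N-D_N$ belong to $\cA(B,1)$. They give the same answers, because
$D_NU_N=0$. The smallest eigenvalue of $G_N$ is $0$. Let $t$ be a unit vector that
minimizes $\norm{Wt}$, and let $x=Wt$. Then $x\trans(G_N-D_N)x=-1$ and
$\norm x^2\le\det(W\trans W)^{1/p}$. So the smallest eigenvalue of $G_N-D_N$ is at
most $-\det(W\trans W)^{-1/p}$. The returned interval must contain both
eigenvalues, and~\eqref{eq:detW} finishes the proof.
\end{proof}

\subsection{Comparison with the upper bounds}

\begin{theorem}
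\label{thm:main}
If $g_2\ge5\delta$ and $1\le N<n$, then $w_N=w_N(B,\delta)$
satisfies~\eqref{eq:main}. The upper bound is achieved by SPAM.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:adversary} with $p=1$. With $N$ products, SPAM
computes eigenpairs $(\theta_i,x_i)$ and distances $s_i=\norm{Qx_i}$ for
$i=1,\dots,N+1$. We stop early if some $s_i$ vanishes. We have $\theta_1=\mu_1$. In
later steps $x_1$ lies in the range of $V$, so
$\theta_i\le x_1\trans Ax_1\le\mu_1+\delta$. Consequently
$\rho(x_i)\le\mu_1+2\delta\le\lambda_2-2\delta$, and~\eqref{eq:spamres}
and~\eqref{eq:temple} give
\[
\theta_i-\tfrac32\delta s_i^2\le\lambda_1\le\theta_i+\delta s_i^2 .
\]
Return the shortest of these intervals. Lemma~\ref{lem:volume} applies with $p=1$,
$\tau=\delta$, and $\bar\theta=\mu_1+\delta$. Since
$\lambda_j-\bar\theta\ge g_j-2\delta$ and $5\me/2<7$, the upper bound follows.
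\end{proof}

As an illustration, let $g_j=100(j-1)\delta$ and $n\ge4$. Linear growth of this
kind models the lower end of the spectrum of a two-dimensional Laplacian.
Then~\eqref{eq:main} gives $w_2>10^{-10}\delta$ and $w_3<10^{-12}\delta$. For every
tolerance in between, the optimal number of products is exactly three.

\begin{remark}
The constant $2$ in the lower bound of~\eqref{eq:main} cannot be decreased. Let
$B=g(I-e_1e_1\trans)$ with $g\ge5\delta$, and let $E=A-B$. Query
$e_1,Ee_1,\dots,E^{N-1}e_1$, and denote their span by $\mathcal K$. The unit
eigenvector $x$ for $\lambda_1$ is a multiple of $(E+cI)^{-1}e_1$, where
$c=g-\lambda_1\ge g-\delta$. The Chebyshev coefficients of $1/(t+c)$ on
$[-\delta,\delta]$ decay with the ratio
\[
\kappa=\frac{\delta}{c+\sqrt{c^2-\delta^2}}\le\frac{\delta}{2(g-2\delta)},
\]
so $\dist(x,\mathcal K)=O(\kappa^N)$. Any $A'\in\cA(B,\delta)$ with the same
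answers satisfies $x\trans A'x\le\lambda_1+2\delta\dist(x,\mathcal K)^2$, and the
roles of $A$ and $A'$ can be exchanged. Hence
$w_N=O\bigl(\delta\,(\delta/(2g-4\delta))^{2N}\bigr)$ with an absolute constant.
\end{remark}

The next result needs no assumption on the spectrum. It compares
Algorithm~\ref{alg:enclosure}, given six more bits of lower precision, with the
best deterministic algorithm designed for the particular matrix $B$.

\begin{theorem}
\label{thm:instance}
Let $B$ be symmetric, let $\delta,\varepsilon>0$, and let $p$ be the number of
indices $j$ with $g_j\le\delta$. If $w_N(B,\delta)\le\varepsilon$, then
Algorithm~\ref{alg:enclosure}, run with $k=1$ and with $\delta/64$ in place of
$\delta$, uses at most $N+p-1$ products for every $A\in\cA(B,\delta/64)$. If
$\varepsilon<\delta/4$, then $N+p-1<2N$.
\end{theorem}

\begin{proof}
Let $B'$ have the eigenvectors of $B$, with eigenvalues $\mu_1+\delta/4$ for
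$j\le p$ and $\mu_j+\delta/2$ for $j>p$. Then
$\cA(B',\delta/4)\subset\cA(B,\delta)$. For $j>p$, the gaps $g_j+\delta/4$ of $B'$
lie between $5\delta/4$ and $5g_j/4$.

Suppose that Algorithm~\ref{alg:enclosure} uses at least $N+p$ products, so that
$N+p\le n$. Theorem~\ref{thm:adversary} for $B'$ and $\delta/4$ gives
\[
\varepsilon\ge\frac\delta4\prod_{j=p+1}^{p+N}
\Bigl(\frac{\delta^2}{250g_j^2}\Bigr)^{1/p},
\]
and this also holds for $N=0$, because $w_0(B,\delta)=2\delta$. For $j>p$ we have
$\lambda_j-\lambda_1\ge g_j-\delta/32\ge31g_j/32$. Hence
Theorem~\ref{thm:enclosure} and $1+N/p\le\me^{N/p}$ give
\[
\varepsilon<\frac{\me\delta}{32}\prod_{j=p+1}^{p+N}
\Bigl(\frac{\me\delta^2}{961g_j^2}\Bigr)^{1/p}.
\]
This is a contradiction, since $\me/32<1/4$ and $\me/961<1/250$.

If $N<p$, answer all queries according to $B'$. Some unit vector $x$ in the first
eigenspace of $B'$ is orthogonal to the queries, so $B'$ and
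$B'-(\delta/4)xx\trans$ cannot be distinguished. Thus $\varepsilon<\delta/4$
forces $N\ge p$.
\end{proof}

\subsection{Randomized algorithms}

A resisting oracle does not apply to algorithms that use random vectors. For
these we prove a bound of the same form, at the price of about
$\frac12\log_2(N+1)+O(1)$ bits of the lower precision.

\begin{theorem}
\label{thm:random}
There is an absolute constant $c>0$ with the following property. Let $B$ be
symmetric, $\delta>0$, $1\le N<n$, and $\delta_N=c\delta/\sqrt{N+1}$. For every
randomized algorithm with at most $N$ products, there is an $A\in\cA(B,\delta)$
for which the output $\hat\lambda$ satisfies
\[
\lvert\hat\lambda-\lambda_1\rvert>
\delta_N\prod_{j=2}^{N+1}\Bigl(\frac{\delta_N}{g_j+\delta}\Bigr)^2
\]
with probability at least $9/10$.
\end{theorem}

\begin{proof}
Let $m=N+1$, and assume that $B=\diag(\mu_1,\dots,\mu_n)$. We obtain $A$ by
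replacing the leading $m\times m$ block of $B$ with
\[
H=\diag(\mu_1-\delta/2,\,\mu_2+\delta/2,\dots,\mu_m+\delta/2)+E.
\]
Here $E$ is symmetric, and its entries on and above the diagonal are independent
centered Gaussian variables, of variance $2\sigma^2$ on the diagonal and $\sigma^2$
off it. Take $\sigma=c_0\delta/\sqrt m$, where the absolute constant $c_0\le1/8$ is
so small that $\Omega=\{\norm E\le\delta/8\}$ has probability at least $0.99$. Let
$\lambda$ be the smallest eigenvalue of $H$, with unit eigenvector $x$, and let
$G=H-\lambda I$. On $\Omega$ we have $A\in\cA(B,\delta)$ and $\lambda=\lambda_1$,
and the $j$th eigenvalue of $G$ lies in $[3\delta/4,\,g_j+5\delta/4]$ for $j\ge2$.

Fix the random choices of the algorithm, and let it behave arbitrarily on answers
that are incompatible with $\cA(B,\delta)$. We may assume that it makes $N$
orthonormal queries $v_1,\dots,v_N\in\mathbb R^m$, which $v_m$ completes to an
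orthonormal basis. Let $\mathcal V_i$ be the span of the first $i$ queries. By
orthogonal invariance and induction, the compression of $E$ to
$\mathcal V_{i-1}^\perp$, given the first $i-1$ answers, is again a Gaussian matrix
of the same kind; see~\cite{SER}. So, given these answers, the number
$\alpha=v_i\trans Ev_i$, the projection $h$ of $Ev_i$ onto $\mathcal V_i^\perp$, and
the compression of $E$ to $\mathcal V_i^\perp$ are independent, with
$\alpha\sim\mathcal N(0,2\sigma^2)$ and $h\sim\mathcal N(0,\sigma^2I)$.

Let $d_i=\dist(x,\mathcal V_i)$. Almost surely on $\Omega$ we have $d_N>0$. Indeed,
if $d_{i-1}>0=d_i$, then $x$ is the eigenvector for the simple smallest eigenvalue
of the compression of $H$ to $\mathcal V_i$, which does not depend on $h$. As
$v_i\trans x\ne0$, the equation $Hx=\lambda x$ leaves only one value for $h$.

For $i\le N$, let $M$ be the Schur complement of $G$ on $\mathcal V_{i-1}^\perp$.
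Its kernel is spanned by the projection $z$ of $x$ onto this space. Put
$a_i=v_i\trans Mv_i$ and $s_i=d_i/d_{i-1}=\sin\angle(v_i,z)$. On $\Omega$, the
nonzero eigenvalues of $M$ are at least $3\delta/4$, because
\[
q\trans Mq=\min_{v\in\mathcal V_{i-1}}(q+v)\trans G(q+v)
\ge\tfrac34\delta\dist(q,\mathbb Rz)^2
\qquad\text{for } q\in\mathcal V_{i-1}^\perp .
\]
The $a_i$ are the first $N$ pivots of $G$, so~\eqref{eq:adj} gives
$\prod_ia_i=d_N^2\pdet G$. Therefore
\begin{equation}
\label{eq:telescope}
d_N\pdet G=\prod_{i=1}^N\frac{a_i}{s_i}.
\end{equation}
We claim that, with an absolute constant $C_1$,
\begin{equation}
\label{eq:smallball}
\mathbb P\bigl(\Omega\cap\{a_i\le t\sigma s_i\}\bigr)\le C_1t
\qquad\text{for }0<t\le1 .
\end{equation}

Denote this event by $\mathcal E$. On $\mathcal E$ we have
$\frac34\delta s_i^2\le a_i\le\sigma s_i$, so $s_i\le1/6$ and $v_i\trans x\ne0$.
Condition on the first $i-1$ answers and on the compression of $E$ to
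$\mathcal V_i^\perp$, so that only $\alpha$ and $h$ remain random. With respect to
$v_i$ and its orthogonal complement,
\[
H=\begin{bmatrix}\alpha_0+\alpha&b\trans\\ b&H_\perp\end{bmatrix},
\]
where $\alpha_0$ and $H_\perp$ are fixed and $b$ is affine in $h$. On $\mathcal E$
we have $\lambda<\lambda_{\min}(H_\perp)$. In this region
\[
\alpha=\lambda-\alpha_0+b\trans(H_\perp-\lambda I)^{-1}b,\qquad
J:=\frac{\partial\alpha}{\partial\lambda}=1+\norm{(H_\perp-\lambda I)^{-1}b}^2 .
\]
We can thus change variables from $(\alpha,h)$ to $(\lambda,h)$, which has a density
proportional to
\begin{equation}
\label{eq:density}
J\exp\Bigl(-\frac{\alpha^2}{4\sigma^2}-\frac{\norm h^2}{2\sigma^2}\Bigr).
\end{equation}

Now fix $\lambda$. Then
\[
M=\begin{bmatrix}a_i&(b_0+h)\trans\\ b_0+h&C\end{bmatrix},\qquad
a_i=(b_0+h)\trans C^{-1}(b_0+h),
\]
where $b_0$, $C\succ0$, and $a_i-\alpha$ do not depend on $h$. Let $\chi$ be the
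smallest eigenvalue of $C$, with unit eigenvector $u$, and let
$\beta=u\trans(b_0+h)$. We have $a_i\ge\beta^2/\chi$. We also have
$a_i\ge\chi s_i^2$, because $\norm{C^{-1}(b_0+h)}=\tan\angle(v_i,z)\ge s_i$. Hence
$a_i\ge\lvert\beta\rvert s_i$. On $\mathcal E$ it follows that
\[
\lvert\beta\rvert\le t\sigma,\qquad
\chi\ge\tfrac34\delta(1-s_i^2)\ge\delta/2,\qquad
\lvert\alpha\rvert\le\delta/8 .
\]

Fix also the component of $h$ orthogonal to $u$. What remains is a line
parametrized by $\beta$, on which $\alpha-\beta^2/\chi$ is constant and $J$ is a
positive polynomial of degree at most two. Suppose that this line meets
$\mathcal E$. For $\lvert\beta\rvert\le2\sigma$, the value of $\alpha$ then varies by
at most $8\sigma^2/\delta\le\delta/8$, so $\alpha^2/(4\sigma^2)$ varies by at most
$1$. On this interval, \eqref{eq:density} is therefore within an absolute constant
factor of a multiple of $\me^{\kappa\beta}J(\beta)$, for some real $\kappa$. By
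symmetry we may take $\kappa\ge0$. The equivalence of norms on quadratic
polynomials gives
\[
\max_{\lvert\beta\rvert\le\sigma}J(\beta)
\le\frac{C_0}{\sigma}\int_\sigma^{2\sigma}J(\beta)\,\mathrm d\beta
\]
with an absolute constant $C_0$. Hence the mass of $[-t\sigma,t\sigma]$ is at most
$C_1t$ times the mass of $[\sigma,2\sigma]$. Integrating over all lines
proves~\eqref{eq:smallball}.

By~\eqref{eq:smallball}, the expectation of
$\mathbf 1_\Omega\max\{\log(\sigma s_i/a_i),0\}$ is at most $C_1$. Apply Markov's
inequality to the sum over $i$ and use~\eqref{eq:telescope}. Outside a subset of
$\Omega$ of probability at most $0.01$, we obtain on $\Omega$ that
\[
d_N\ge d:=\prod_{j=2}^{N+1}\frac{\me^{-100C_1}\sigma}{2(g_j+\delta)} .
\]

Finally, condition on all $N$ answers. The output $\hat\lambda$ is now fixed, and
only $\zeta=v_m\trans Ev_m\sim\mathcal N(0,2\sigma^2)$ is unknown. The eigenvalue
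$\lambda$ is nondecreasing in $\zeta$, with derivative $d_N^2$ on $\Omega$. So the
set of $\zeta$ for which $\Omega$ holds, $d_N\ge d$, and
$\lvert\lambda-\hat\lambda\rvert\le\varepsilon$ has measure at most
$2\varepsilon/d^2$. The density of $\zeta$ is below $1/(2\sigma)$, so for
$\varepsilon=\sigma d^2/100$ this set has probability at most $0.01$. Altogether,
\[
\mathbb P\bigl(\lvert\lambda_1-\hat\lambda\rvert\le\varepsilon\mid\Omega\bigr)
\le0.02/0.99<1/10 .
\]
Averaging over the random choices of the algorithm yields a matrix
$A\in\cA(B,\delta)$ on which it succeeds with probability below $1/10$. For small
enough $c$, the bound in the theorem is at most $\varepsilon$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have bounded, from both sides, the number of working precision products needed
to refine the smallest eigenvalue from a given lower precision copy of a matrix.
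When this eigenvalue is isolated, the $N$th product reduces the error by roughly
$(\delta/g_{N+1})^2$, and SPAM is optimal among deterministic algorithms up to about
one bit of the lower precision and a factor $7(N+1)$. Mixed precision PINVIT obeys
a bound of the same form once it stores its products and requests new ones only when
the residual calls for them.

These results count products and treat working precision as exact. We have not
measured run times, and savings can only be expected when a product costs much
more than the vector operations in~\eqref{eq:split}. It remains open to find the
exact constant between $1/2$ and $1$ for a general spectrum, to remove the factor
$\sqrt{N+1}$ from Theorem~\ref{thm:random}, and to prove a matching lower bound for
several well separated eigenvalues.

\end{document}
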